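# RECOVERY OF A HAMMERSTEIN NONLINEARITY WITH KNOWN DYNAMICS: THE OPTIMAL RATE, UP TO LOGARITHMS, FOR EVERY CONVEX NOISE SET AND EVERY NOISE COVARIANCE

Claude

*Autonomous unpublished manuscript*

The accuracy with which a piecewise-Lipschitz nonlinearity of a Hammerstein system can be recovered, up to an additive constant, is studied as a function of the noise model. The linear part is known, and the input is i.i.d. with a density bounded above and below. The noise is any sequence from a known set, independent of the input. To this set we attach an effective codimension $K(\delta)$ at resolution $\delta$. For every set, accuracy $\varepsilon$ is attainable up to a logarithmic factor if $K(\delta)\ge1/\varepsilon$ for all $\delta\ge\varepsilon$. For every convex set this is optimal up to logarithms, so the minimax accuracy is given by $\varepsilon K(\varepsilon)=1$. The same law holds for every prescribed noise covariance and, among algorithms that tolerate small perturbations, for every star-shaped set. Stone's rate $n^{-1/3}$ and the noise-free rate $n^{-1}$ are special cases. The algorithm is not computationally efficient.

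**Keywords:** Hammerstein system, nonparametric identification, minimax rate, unknown-but-bounded noise, Fisher information.

## 1. Introduction

A theory of identification is expected to answer two questions:

- how accurately a given algorithm recovers the system, and
- whether another algorithm, with the same data and prior knowledge, could do better.

For the Hammerstein system, in which a static nonlinearity drives a linear filter, the first question is well understood (Greblicki and Pawlak, 2008). Śliwiński *et al.* (2013) obtained the rate $n^{-1/3}$ for a Haar estimate of a piecewise-Lipschitz nonlinearity. Their assumptions admit noise of any correlation structure, and they call the rate unimprovable on the strength of Stone's (1980) bound. That bound, however, concerns independent errors with a smooth density. It does not say what is attainable under a given correlation structure, or under other knowledge about the noise.

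Answers are known for particular noise models. For dependent Gaussian errors, under conditions on the covariance, the rate is the slower of Stone's rate and the rate for the mean (Yang, 2001). Prewhitening improves the constant (Linton and Mammen, 2008). Faster rates are known for independent one-sided errors (Jirak *et al.*, 2014) and for noise-free data (Kohler and Krzyżak, 2013). Compton and Schramm (2026) study adaptation to irregular independent errors in linear regression. That a random input permits identification under almost arbitrary noise goes back to Goldenshluger and Polyak (1993). We know of no result giving the optimal nonparametric rate for a general noise set.

We give such a result, for known dynamics and an i.i.d. input. Up to logarithmic factors, the findings are as follows.

1. For an **arbitrary** set of noise sequences, the nonlinearity can be recovered up to a constant, uniformly away from its jumps, with an accuracy $\varepsilon_*$ computed from one function $K$ (Theorem 1). The noise need not be stationary, mixing or bounded.
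2. For **every convex** set, no algorithm does better (Theorem 2). This covers the usual models of set-membership identification.
3. For **every star-shaped** set, no algorithm that tolerates perturbations comparable with its own accuracy does better (Theorem 2).
4. For **every covariance matrix**, the optimal accuracy solves an explicit equation (Corollary 1).

The function $K$ is a least Fisher information in the sense of Huber (1964). By Brown's (1971) identity, it equals $n$ minus a normalized worst-case denoising risk. The result thus says that recovery is possible when the dimension of the noise leaves room for that of the nonlinearity. Similar dimension counts govern compressed sensing and signal separation (Wu and Verdú, 2012; Donoho *et al.*, 2013; Amelunxen *et al.*, 2014). Those results rest on dense random matrices or rotations, whereas here the only randomness is in the scalar inputs.

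The proof borrows three ideas: selection by pairwise tests (Birgé, 1983; Le Cam, 1986), moment matching (Ghosal and van der Vaart, 2001), and hiding a record among shuffled ones (Balle *et al.*, 2019). The main new ingredient is the testing bound of Lemma 4.

The result has weaker points. The linear part must be known. The algorithm stores the data and uses tests whose existence is proved by a minimax argument. The power of the logarithm is large and has not been optimized. For sets that are not star-shaped, only the upper bound is proved.

## 2. Problem statement

We observe $(x_k,y_k)$, $k=1,\dots,n$, where in vector form
$$y=\Lambda\,(m(x)+u)+z. \tag{1}$$
Here $\Lambda=[\lambda_{k-i}]$ is the lower triangular matrix of the impulse response. Any free response is counted as part of $z$. We assume the following.

**A1.** The $x_k$ are i.i.d. on $[0,1]$, with an unknown density satisfying $f_0\le f\le f_1$, where $0<f_0\le1\le f_1$.

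**A2.** The function $m$ has at most $q$ jumps, is $L$-Lipschitz between them, and $|m|\le M$, where $L>0$ and $M\ge1$.

**A3.** The impulse response is known and $\lambda_0\ne0$. Stability is not required.

**A4.** The noise $z$ belongs to a known nonempty set $\mathcal Z\subset\mathbb R^n$. It is fixed, or random and independent of $(x,u)$.

**A5.** The pairs $(x_k,u_k)$ are i.i.d. and $|u_k|\le\varepsilon$.

The usual Hammerstein system has $u=0$. A nonzero $u$ represents a small model error or round-off between the blocks, and we call $\varepsilon$ the *tolerance*.

Put $\ell=\lceil\log n\rceil$. Throughout, $n$ is sufficiently large. Unless stated otherwise, this threshold and the constants $c,C>0$ depend only on the known numbers $f_0,f_1,L,M,q$. For a random vector, $\|X\|=(E|X|^2)^{1/2}$.

Let $w$ be a standard Gaussian vector in $\mathbb R^n$. The *effective codimension* of the noise at resolution $\delta$ is
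$$K(\delta)=\inf_z\big\|E[w\mid z+\delta\Lambda w]\big\|^2\in[0,n]. \tag{2}$$
The infimum is over bounded random vectors $z\in\mathcal Z$ independent of $w$. Thus $K(\delta)$ measures how much of a white signal of amplitude $\delta$, injected between the blocks, stays visible through the worst admissible noise. For a subspace it is the ordinary codimension. The *critical accuracy* is
$$\varepsilon_*=\inf\{\varepsilon>0:\ K(\delta)\ge1/\varepsilon\ \text{ for all }\delta\ge\varepsilon\}\in[1/n,\infty]. \tag{3}$$

**Remark 1.** Translating $\mathcal Z$ does not change $K$. If $\mathcal Z$ is star-shaped about the origin, the sets $\mathcal Z/\delta$ shrink as $\delta$ grows. Hence $K$ is nondecreasing for every star-shaped set, in particular for every convex one, and $\varepsilon_*$ is the point where $\varepsilon K(\varepsilon)$ crosses 1.

**Remark 2.** Multiplying (1) by $\Lambda^{-1}$ replaces $\mathcal Z$ by $\Lambda^{-1}\mathcal Z$. This preserves $K$, convexity and star shape, so in the algorithm and the proofs we take $\Lambda=I$. Since $\mathcal Z$ may then contain all constant sequences, we recover $m$ up to an additive constant.

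## 3. Identification algorithm

Let $h$ be the integer power of two in $[\ell^{77}\varepsilon,2\ell^{77}\varepsilon)$. If $h>1$, return $\hat m=0$. Otherwise divide $[0,1]$ into Haar cells of width $h$ and put
$$N=\ell^2/h,\quad n_0=\lfloor nf_0h/(2\ell^3)\rfloor,\quad R=\ell^7h,\quad \rho=\ell^9h,\quad \tau_0=\ell^{15}h .$$

We use two kinds of dither. Let $\varphi_r$ be the density of a sum of $\ell+1$ independent uniform variables on $[-r,r]$. With the Legendre polynomials $P_j$ and $|a_j|\le1/\ell$, define the density
$$\omega_a(t)=\frac1{2R}\Big(1+\sum_{j=1}^{\ell}a_jP_j(t/R)\Big),\qquad |t|\le R .$$

Introduce $N$ symbols, called *names*. A *candidate* is a function on the disjoint union of $[0,1]$ and the names, with values in $h\mathbb Z\cap[-101M,101M]$. It is arbitrary on the names. On $[0,1]$ it is a right-continuous step function, with breaks at the cell ends and at most $q$ further points of $2^{-5\ell}\mathbb Z$. The set $\mathcal G$ of candidates satisfies
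$$\log|\mathcal G|\le C\ell^3/h. \tag{4}$$
Two candidates are *close* if, for some $\gamma$, $|g(i)-g'(i)-\gamma|\le\tau_0$ for at least 99% of the names $i$. Otherwise they are *far*.

**Algorithm 1.**

1. *Grouping.* Split each cell into $\ell$ equal intervals and choose one at random, called its probe. From the samples with inputs in each probe, draw at random $\ell^2$ disjoint groups of size $n_0$. If this is impossible, return $\hat m=0$.
2. *Masking.* Independently for each group, draw $\zeta$ uniformly from $h\mathbb Z\cap[-100M,100M]$ and $a$ uniformly from $[-\frac1{2\ell},\frac1{2\ell}]^\ell$. To each output in the group add $\zeta$ and an independent draw from $\omega_a*\varphi_{2R}$. Assign the names to the groups by a uniformly random bijection. Let $\tilde x_k$ be the name of the group containing sample $k$, and let $\tilde x_k=x_k$ for ungrouped samples.
3. *Selection.* Using only the $\tilde x_k$ and the masked outputs, apply the test of Lemma 1 to every far pair. Let $\hat g$ be a candidate that wins all its tests, or any candidate if none does.
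4. *Median.* On each cell, let $\hat m$ be the median of $\hat g(i)-\zeta_i$ over the names $i$ of its groups.

The following two lemmas are proved in Appendices B and A, respectively.

**Lemma 1.** *Let $\varepsilon>\varepsilon_*$. For each far pair $g,g'$ there is a randomized test with the following property. Suppose that $y_k=g(\tilde x_k)+U_k+z_k$, where $z\in\mathcal Z$ is fixed, the $(\tilde x_k,U_k)$ are i.i.d., $|U_k|\le\rho$, and each name has probability at least $\ell^{-2}/N$. Then the test chooses $g'$ with probability at most $\exp(-\ell^4/(2h))$. The same holds with $g$ and $g'$ interchanged.*

**Lemma 2.** *Let $\nu$ be a law on $[-\ell h,\ell h]$, let $\theta_0\in h\mathbb Z\cap[-M,M]$, and draw $(\zeta,a)$ as in Step 2. There is a map $a\mapsto a'\in[-1/\ell,1/\ell]^\ell$, depending on $\nu$, such that:*

*(i) the densities $\nu*\omega_a*\varphi_{2R}$ and $\omega_{a'}*\varphi_{2R}$ are within $n^{-5}$ in $L^1$;*

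*(ii) with probability at least $0.9$, the pair $(\theta_0+\zeta,a')$ falls in a set $\Theta$ that does not depend on $(\nu,\theta_0)$, and given this event it is uniform on $\Theta$.*

Selection gets most names right, but does not control where its mistakes occur. Masking makes most groups indistinguishable, so the mistakes cannot concentrate in one cell.

## 4. Convergence of the algorithm

**Theorem 1.** *Let A1–A5 hold with an arbitrary set $\mathcal Z$ and with $\varepsilon>\varepsilon_*$. With probability at least $1-C/\log n$,*
$$\big|\hat m(x')-\hat m(x'')-[m(x')-m(x'')]\big|\le\varepsilon\log^{100}n \tag{5}$$
*simultaneously for all $x',x''$ farther than $\varepsilon\log^{100}n$ from the jumps of $m$.*

*Proof.* If $h>1$, the right side exceeds $2M$. Let $h\le1$ and fix $z$.

**Approximation.** Move each jump to a nearest point of $2^{-5\ell}\mathbb Z$ in its cell, and round values of $m$ towards zero. This gives a step function $g_0$ of the admissible form with $|g_0|\le M$ and
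$$|m-g_0|\le(L+1)h \tag{6}$$
outside a set of length at most $qn^{-3}$, contained in the cells with jumps. With probability $1-O(n^{-2})$ no input falls in that set, so we may redefine $m=g_0$ there.

With probability at least $1-q/\ell$, the function $g_0$ is constant inside every probe. Fix such probes. Each has probability at least $f_0h/\ell$, and $nh\ge\ell^{77}$. By Chernoff's bound, Step 1 succeeds with probability $1-O(1/n)$. Fix the numbers of inputs in the probes, and note that $Nn_0\ge n/\ell^2$.

**Masked groups.** Given the grouping, the residuals $m(x_k)+u_k-g_0(x_k)$ in a group are i.i.d. Their law is supported on $[-\ell h,\ell h]$ and depends only on the probe. By Lemma 2(i), at a total cost of $n^{-4}$ in probability, we may assume that the masked outputs of the group are $\theta+U_k+z_k$. Here $\theta=g_0+\zeta$, with $g_0$ evaluated on the probe, and the $U_k$ are independent with density $\omega_{a'}*\varphi_{2R}$. Call $(\theta,a')$ the *parameter* of the group.

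Let $g\in\mathcal G$ equal $g_0$ on $[0,1]$ and $\theta_i$ on the name $i$. All records now have the form $g(\tilde x_k)+U_k+z_k$ with $|U_k|\le\rho$.

**Selection error.** Condition on the naming and the parameters. Classify each sample by its name or, if it is ungrouped, by its probe or by lying in no probe. There are at most $2N$ classes, and their sizes are fixed. Their arrangement in time is uniform. Given the arrangement, the pairs $(\tilde x_k,U_k)$ are independent, with laws depending only on the class.

This is the law of an i.i.d. sequence, whose class probabilities equal the given frequencies, conditioned on having exactly those frequencies. That event has probability at least $(n+1)^{-2N}$ (Cover and Thomas, 2006, Sec. 11.1). By Lemma 1 and (4), $g$ loses some test with probability at most
$$(n+1)^{2N}\,|\mathcal G|\,e^{-\ell^4/(2h)}\le1/n .$$
Otherwise $\hat g$ is close to $g$. In that case choose, by a fixed rule applied to $\hat g-g$, a number $\gamma$ and at most $N/100$ *bad* names such that $|\hat g(i)-\theta_i-\gamma|\le\tau_0$ for all other names.

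**Location of the errors.** Remove the conditioning on the naming and the parameters. Call a group *typical* if its parameter lies in $\Theta$. By Lemma 2(ii) and Hoeffding's inequality, every cell has at least $0.8\ell^2$ typical groups, except with probability $ne^{-c\ell^2}$.

Condition on which groups are typical and on the names of the others. The parameters of the typical groups are then i.i.d. Hence the assignment of the remaining names to typical groups is uniform and independent of the list of parameters indexed by names. The law of the data used in Step 3 depends only on that list. The assignment is therefore independent of the set of bad names.

At most a fraction $1/80$ of the remaining names is bad. By Hoeffding's (1963) inequality for sampling without replacement, every cell has more than $0.6\ell^2$ groups whose names are not bad, except with probability $ne^{-c\ell^2}$. Each median is then within $\tau_0$ of $g_0+\gamma$, with $g_0$ evaluated on the probe. By (6), on all cells without jumps,
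$$|\hat m-m-\gamma|\le\tau_0+(L+1)h\le3\ell^{92}\varepsilon .$$
This gives (5). ■

### 4.1. Optimality of the rate

**Theorem 2.** *Let the input be uniform, fix distinct $x',x''\in(0,1)$, and put $\bar\varepsilon=\min(\varepsilon_*,1)$. For $n$ large, depending also on $x'$ and $x''$, every estimator of $m(x')-m(x'')$ has error at least $r_n$ with probability at least $1/3$, for some $z\in\mathcal Z$ and some $m$ satisfying A2 without jumps, in each of the following cases:*

*(i) $\mathcal Z$ is convex, $u=0$, and $r_n=c\,\bar\varepsilon/\log n$;*

*(ii) $\mathcal Z$ is star-shaped, $u$ has a suitable law satisfying A5 with $0<\varepsilon<\bar\varepsilon$, and $r_n=c\,\varepsilon\,(\bar\varepsilon/\varepsilon)^{1/3}/\log n$.*

The proof is in Appendix C. By Theorem 1 and part (i), $\bar\varepsilon$ is the minimax accuracy, up to logarithms, for every convex set. By part (ii), for a star-shaped set the guarantee (5) becomes impossible once $\bar\varepsilon/\varepsilon$ exceeds a fixed power of $\log n$.

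## 5. Rates for particular noises

For a covariance matrix $\Sigma$, let $\gamma_1,\dots,\gamma_n$ be the eigenvalues of $\Gamma=\Lambda^{-1}\Sigma\Lambda^{-\top}$. Let $\varepsilon_\Sigma$ be the unique positive root of
$$\varepsilon\sum_{j=1}^n\frac{\varepsilon^2}{\gamma_j+\varepsilon^2}=1. \tag{7}$$

**Corollary 1.** *Let A1–A3 hold with $u=0$. Let $z$ be independent of the input, with mean zero and known covariance $\Sigma$. One estimator satisfies the conclusion of Theorem 1 for all such noises, with $\varepsilon_\Sigma\log^{102}n$ in place of $\varepsilon\log^{100}n$. For Gaussian $z$ and a uniform input, the lower bound of Theorem 2 holds with $r_n=c\min(\varepsilon_\Sigma,1)/\log n$.*

*Proof.* After the reduction of Remark 2, $z$ has covariance $\Gamma$. Put $\delta=\varepsilon_\Sigma$ and $A=(\Gamma+\delta^2I)^{-1}$. By Markov's inequality, $z$ lies in the convex set $\mathcal Z=\{|Az|^2\le\ell\operatorname{tr}A^2\Gamma\}$ with probability at least $1-1/\ell$. For any random $z\in\mathcal Z$,
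$$\delta\operatorname{tr}A=E\langle w,A(z+\delta w)\rangle\le\|E[w\mid z+\delta w]\|\,(\ell\operatorname{tr}A)^{1/2}.$$
Thus $K(\delta)\ge\delta^2\operatorname{tr}A/\ell=1/(\ell\delta)$. By Remark 1, $\varepsilon_*\le\ell\varepsilon_\Sigma$, and Theorem 1 applies. The lower bound is proved in Appendix C. ■

**Example 1 (Stone's rate).** Let the dynamics be fixed and stable, and let $\mathcal Z=\{|z|^2\le n\}$. Applying the Cauchy–Schwarz inequality to $E\langle w,z+\delta\Lambda w\rangle$ gives
$$K(\delta)\ge\frac{n\delta^2\lambda_0^2}{1+\delta^2\sum_i\lambda_i^2}.$$
White noise with density $\cos^2(\pi t/2)$ on $[-1,1]$ has Fisher information $\pi^2$, so $K(\delta)\le\pi^2n\delta^2\sum_i\lambda_i^2$. Hence $\varepsilon_*\asymp n^{-1/3}$. The classical rate reflects the fact that this ball has effective codimension of order $n\delta^2$.

**Example 2 (spectral zeros).** Let $\Lambda=I$ and let $z$ be the $p$-th difference of white noise. Its covariance differs by a matrix of rank at most $2p$ from a circulant with eigenvalues $(2\sin(\pi j/n))^{2p}$. Near its root, the sum in (7) is therefore of order $n\varepsilon^{1/p}$, and $\varepsilon_\Sigma\asymp n^{-p/(p+1)}$.

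## 6. Conclusions

For known dynamics and an i.i.d. input, one equation gives the optimal accuracy, up to logarithms, for all convex noise sets and all noise covariances. It equates the effective codimension of the noise with the number $1/\varepsilon$ of Haar coefficients needed to describe the nonlinearity. Unknown dynamics, efficient computation and the exact logarithmic factor are not settled here.

### 6.1. An example of a Hammerstein-type structure

Theorem 1 also covers noise with no useful moments. Consider a two-input system whose second branch is a $Q$-level quantizer followed by a known filter. The levels are unknown and the second input is not measured. Let the sensor add arbitrary errors at up to 90% of the instants and be exact at the others. All these disturbances are independent of $x$.

Then $\mathcal Z$ is a union of $T\le(2Q)^n$ subspaces of codimension at least $k=n/10-Q$. Let $i$ index a subspace containing $z$. In the notation of Appendix B, $sJ_s(z|i)\ge k$. Hence, for $A>1$,
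$$\tfrac12A^2sJ_s(z)\ge H_{A^2s}(z|i)-H_s(z|i)-\log T\ge k\log A-\log T .$$
Taking $A$ large in terms of $Q$ gives $K\ge c_Qn$. The first nonlinearity is thus recoverable at the noise-free rate $1/n$, up to logarithms.

## Appendix A. Properties of the dithers

The derivative of the uniform density on $[-r,r]$ is a measure of total variation $1/r$. Hence $|\varphi_r^{(j)}|\le r^{-j-1}/2$ for $j\le\ell$. By Taylor's formula, every signed measure $\nu$ on $[-r,r]$ of total variation at most 2 satisfies
$$\sup|\nu*\varphi_r|\le\frac1{2r}\Big(\sum_{0\le j<\ell}\frac1{j!}\Big|\int(t/r)^j\,d\nu\Big|+\frac2{\ell!}\Big). \tag{A1}$$
Note that $1/\ell!\le n^{-10}$ for large $n$.

*Proof of Lemma 2.* Put
$$a'_j=(2j+1)\int P_j(t/R)\,(\nu*\omega_a)(t)\,dt .$$
If $\nu$ is the point mass at zero, this equals $a_j$. Markov's inequality for polynomials gives $|P_j^{(i)}|\le\ell^{2i}$ on $[-1,1]$. Therefore
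$$|a_j'-a_j|\le(2\ell+1)\big(e^{\ell^3h/R}-1\big)\le3\ell^{-3},$$
and $|a_j'|\le1/\ell$. The laws $\nu*\omega_a$ and $\omega_{a'}$ are supported on $[-2R,2R]$ and have equal moments up to order $\ell$. By (A1), their convolutions with $\varphi_{2R}$ are within $2(\ell+2)/\ell!$ in $L^1$. This proves (i).

Translating a polynomial preserves its leading coefficient. So $a\mapsto a'$ is affine and triangular with unit diagonal, and $a'$ is uniform on the image of the cube, which has the same volume. This image contains the centered cube $\Theta'$ of half-side $1/(2\ell)-3\ell^{-3}$. Indeed, for $a^0\in\Theta'$ the map $a\mapsto a^0-(a'-a)$ sends the original cube into itself and has a fixed point. Thus $P(a'\in\Theta')=(1-6\ell^{-2})^\ell\to1$.

Independently, $\theta_0+\zeta$ is uniform on a set containing $\Theta''=h\mathbb Z\cap[-99M,99M]$, and falls in $\Theta''$ with probability at least $0.98$. Take $\Theta=\Theta''\times\Theta'$. ■

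## Appendix B. Analysis of the pairwise tests

**Preliminaries.** Let $X$ have a finite second moment, let $\xi$ be side information, and let $W$ be an independent standard Brownian motion in $\mathbb R^n$. Write $H_s(X|\xi)$ for the conditional differential entropy of $X+W_s$, and put
$$S_s(X|\xi)=s^{-1}E[W_s\mid X+W_s,\xi],\qquad J_s(X|\xi)=\|S_s(X|\xi)\|^2 .$$
We use the following classical facts.

- $S_s$ is minus the gradient of the conditional log-density, evaluated at $X+W_s$.
- $S_s=(s-t)^{-1}E[W_s-W_t\mid X+W_s,\xi]$ for $t<s$.
- $J_s\le n/s$, $J_s$ is nonincreasing in $s$, and $dH_s/ds=J_s/2$ (de Bruijn's identity).

By (2), $sJ_s(z)\ge K(\sqrt s)$ for every bounded random $z\in\mathcal Z$.

Suppose that under $Q$ the coordinates of a vector $\phi$ are independent and centered, each confined to an interval of length $2\alpha$. Hoeffding's lemma and the variational formula for relative entropy give, for every $P$,
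$$|E_P\phi|^2\le2\alpha^2\,\mathrm{KL}(P\|Q) \tag{B1}$$
(Boucheron *et al.*, 2013, Ch. 4). For a reference law $\mu^n$ of $\xi$, we write
$$D(\xi|Y)=E\,\mathrm{KL}(\mathrm{law}(\xi|Y)\,\|\,\mu^n)=\mathrm{KL}(\mathrm{law}(\xi)\,\|\,\mu^n)+I(\xi;Y).$$

**Lemma 3.** *Let $D(\xi|z)\le B$ and $e_k=e(\xi_k)$ with $|e|\le\tau$. Then*
$$H_s(z+e)-H_s(z)\le B+\tau^2J_s(z|\xi).$$

*Proof.* Center $e$ under $\mu$, which changes no entropy. Put $Y_\vartheta=z+\vartheta e+W_s$ and $F(\vartheta)=H_s(z+\vartheta e)-H_s(z)+B$. Since $H_s(z+\vartheta e|\xi)$ does not depend on $\vartheta$,
$$D(\xi|Y_\vartheta)=D(\xi|Y_0)+F(\vartheta)-B\le F(\vartheta).$$
Jensen's inequality gives $J_s(z+\vartheta e)\le J_s(z|\xi)$. Hence, by (B1),
$$F'(\vartheta)=E\langle S_s(z+\vartheta e),E[e|Y_\vartheta]\rangle\le\tau\sqrt{2J_s(z|\xi)F(\vartheta)} .$$
Thus $\sqrt{F(1)}\le\sqrt B+\tau\sqrt{J_s(z|\xi)/2}$, and squaring gives the claim. ■

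Now put $\beta=\ell^{-4}$. Consider pairs $\xi=(d,U)$, with $d$ in a finite subset of $\mathbb R$. For given $d_0$ and $\tau>0$, define
$$b=\mathbf 1\{|d-d_0|\le\tau\},\qquad v=b\,(d-d_0),\qquad \mathsf c=(b,d-v).$$
Call a law $\mu$ of $\xi$ *admissible* if $U$ has a density given $d$, $|U|\le\beta\tau/4$, and
$$\mu(b=1)\operatorname{var}_\mu(v\mid b=1)\ge\beta\tau^2. \tag{B2}$$

**Lemma 4.** *Let $\mu,\mu'$ be admissible, let $B\ge1$, and let $K(\delta)\ge2\beta^{-18}B$ for all $\delta\ge\tau$. Given observations $d,A\in\mathbb R^n$, there is a test between*
$$A=z+U,\quad (d,U)\sim\mu^n,\qquad\text{and}\qquad A=z'+U'-d,\quad (d,U')\sim\mu'^n,$$
*whose error probabilities are at most $e^{-B}$ for all $z,z'\in\mathcal Z$.*

*Proof.* If no such test exists, we construct data that both hypotheses explain. The two explanations then predict $v$ with opposite signs, which is impossible. Products of vectors below are coordinatewise.

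**Coupling.** For two dominated families of laws, the least possible sum of the two maximal error probabilities is attained. It equals $\sup\int\min(dP,dP')$, taken over finite mixtures $P,P'$ of the respective families (Le Cam, 1986, Sec. 16.4).

Suppose that this integral exceeds $e^{-B}$ for some mixtures. Draw $(d,A)$ from the normalized measure $\min(P,P')$. Then draw $z$ and $z'$ from their conditional laws under $P$ and $P'$. Define $U,U'$ by
$$A=z+U=z'+U'-d .$$
With $\xi=(d,U)$, the law of $(z,\xi)$ is at most $e^B$ times the product of the mixing law and $\mu^n$. Hence $D(\xi|z)\le B$, and in particular $I(\xi;z)\le B$. The same holds on the primed side, with reference law $\mu'^n$.

**Choice of the smoothing level.** Put $\Delta=\beta^{-8}\tau^2$ and $s_0=\beta^{-5}\Delta$. On $[s_0,2s_0]$, both $J_s(z)$ and $J_s(z')$ lie between $1/(2s_0)$ and $n/s_0$. So $\log(J_s(z)J_s(z'))$ drops by at most $3\ell$ there. The interval contains at least $\beta^{-5}/3$ disjoint windows of length $2\Delta$. On one of them, say $[t,s+\Delta]$ with $s=t+\Delta$, the drop is at most $\beta^3$.

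Put $J=J_s(z)$ and $J'=J_s(z')$. The choice of the window and the assumption on $K$ give
$$J_t(z)\le e^{\beta^3}J,\qquad J_{s+\Delta}(z)\ge e^{-\beta^3}J,\qquad 1\le B\le\beta^5\tau^2J=\beta^{13}\Delta J, \tag{B3}$$
and likewise for $z'$. Define
$$e=U+v/2,\qquad X=z+e,\qquad Y=X+W_s,\qquad S=S_s(X|\mathsf c).$$
Then $|e_k|\le\tau$. Moreover, $X+(d-v)=z'+U'-v/2$, and $d-v$ is a function of $\mathsf c$. So the same construction on the primed side, with $e'=U'-v/2$, yields the same $\sigma$-field $\sigma(Y,\mathsf c)$ and the same vector $S$.

**Size of the score.** We show that
$$\|bS\|\ge\tfrac12\beta\sqrt J. \tag{B4}$$
By de Bruijn's identity,
$$\tfrac\Delta2J_s(z|\xi)\le H_s(z|\xi)-H_t(z|\xi)\le H_s(z)-H_t(z)+B\le\tfrac\Delta2J_t(z)+B .$$
Thus $J_s(z|\xi)\le(1+2\beta^3)J$. Lemma 3 and (B3) give
$$H_s(X)-H_s(z)+B\le3\tau^2J=3\beta^8\Delta J. \tag{B5}$$
Since $H_{s+\Delta}(X|\mathsf c)\ge H_{s+\Delta}(z|\xi)\ge H_{s+\Delta}(z)-B$, it follows that
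$$\tfrac\Delta2\|S\|^2\ge H_{s+\Delta}(X|\mathsf c)-H_s(X)\ge\tfrac\Delta2J_{s+\Delta}(z)-3\beta^8\Delta J .$$
So $\|S\|^2\ge(1-2\beta^3)J$. The vector $S$ is the conditional expectation of $S^\xi=S_s(z|\xi)$ given $(Y,\mathsf c)$. Therefore
$$\|S^\xi-S\|\le2\beta^{3/2}\sqrt J. \tag{B6}$$

Let $S^0=S_s(z)$ and $\psi=s^{-1}E[S^0W_s\mid z]$. Then $E\sum_k\psi_k=J$ and $\|\psi\|^2\le J/s$. By (B2), $p=\mu(b=1)\ge\beta$, and by (B1), $\|E[b|z]-p\mathbf 1\|^2\le B$. Since $W$ is independent of $(z,\xi)$,
$$\sqrt J\,\|bS^\xi\|\ge E\langle bS^0,S^\xi\rangle=E\langle b,\psi\rangle\ge pJ-\sqrt{BJ/s}\ge(\beta-\beta^6)J .$$
Together with (B6), this proves (B4).

**Prediction of $v$.** Let $\bar v=E_\mu[v|b=1]$ and $\kappa=\operatorname{cov}_\mu(v,e|b=1)$. By admissibility,
$$\kappa\ge\beta\tau^2/2-\beta\tau^2/4=\beta\tau^2/4 .$$
We show that
$$\big\|E[v|Y,\mathsf c]-\bar vb-\kappa bS\big\|\le2\beta^{5/2}\tau^2\sqrt J. \tag{B7}$$

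Put $G=W_s-W_t$, $Z=z+W_t$ and $V=e+G$, so that $Y=Z+V$. Take $Q=(\mu\otimes N(0,\Delta))^n$ as the reference law of $(\xi,G)$, and let $\eta_k=E_Q[v_k|\mathsf c_k,V_k]$.

We have $D(\xi,G|Z)\le B$. By the chain rule, the mean divergence of the law of $(\xi,G)$ given $(Z,\mathsf c,V)$ from $Q(\cdot|\mathsf c,V)$ is also at most $B$. The latter is a product measure, and $(Y,\mathsf c)$ is a function of $(Z,\mathsf c,V)$. So (B1) and Jensen's inequality give
$$\|E[v-\eta\mid Y,\mathsf c]\|\le\tau\sqrt{2B}\le\sqrt2\,\beta^{5/2}\tau^2\sqrt J. \tag{B8}$$

If $b_k=0$, then $\eta_k=0$. If $b_k=1$, then $\eta_k$ is the mean of $v$ under $\mu(\cdot|b=1)$ tilted by $\exp\chi$, where
$$\chi(\tilde\xi)=\frac{e(\tilde\xi)V_k-e(\tilde\xi)^2/2}{\Delta}=\frac{e(\tilde\xi)G_k}{\Delta}+O(\tau^2/\Delta).$$
Under the tilt $\exp(\vartheta\chi)$, this mean has derivative $\operatorname{cov}(v,\chi)$ at $\vartheta=0$, and its second derivative is bounded by $8\tau\sup\chi^2$. Hence
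$$\eta=\bar vb+\kappa bG/\Delta+r,\qquad |r_k|\le C\frac{\tau^3}{\Delta}\Big(1+\frac{G_k^2}{\Delta}\Big). \tag{B9}$$
Here $r_k$ is a function of $(\xi_k,G_k)$, and $E_Q[r_k|\mathsf c_k]=0$.

Replace $r_k$ by $r_k\mathbf 1\{G_k^2\le16\ell\Delta\}$ and recenter it under $Q(\cdot|\mathsf c_k)$. Since $G_k$ is Gaussian under both laws, this changes $r$ by at most $\tau^3/\Delta$ in norm. The new coordinates are bounded by $C\ell\tau^3/\Delta$. By (B3) and (B5),
$$D(\xi,G|Y)=D(\xi|Z)+H_s(X)-H_t(z)\le3\beta^8\Delta J+\tfrac\Delta2J_t(z)\le\Delta J .$$
Condition on $\mathsf c$ by the chain rule and apply (B1). As $\Delta J\ge1$, we obtain
$$\|E[r|Y,\mathsf c]\|\le C\ell\,\frac{\tau^3}{\Delta}\sqrt{\Delta J}\le C\beta^3\tau^2\sqrt J .$$
Since $E[G|Y,\mathsf c]=\Delta S$, this bound, (B8) and (B9) prove (B7).

**Contradiction.** On the primed side, (B4) and (B7) hold with $J'$, some $\bar v'$, and $\kappa'\le-\beta\tau^2/4$. Subtract the two versions of (B7). Since $E[S|\mathsf c]=0$, the vectors $bS$ and $(\bar v-\bar v')b$ are orthogonal in $L^2$. With $\bar J=\max(J,J')>0$, we obtain
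$$\tfrac14\beta^2\tau^2\sqrt{\bar J}\le(\kappa-\kappa')\|bS\|\le4\beta^{5/2}\tau^2\sqrt{\bar J}.$$
This is false for large $n$. ■

*Proof of Lemma 1.* Let $d=g-g'$. Its range $\mathcal D$ has at most $C/h\le n$ elements.

**Choice of $d_0$ and $\tau$.** Let $i,i'$ be independent uniform names. Since the pair is far, $P(|d(i)-d(i')|>\tau_0)>1/100$. At most $2\ell$ dyadic ranges cover these distances. So for some $\tau\ge\tau_0$,
$$P(\tau/2<|d(i)-d(i')|\le\tau)\ge1/(200\ell).$$
Each such pair of values lies in a common interval $[(j-1)\tau,(j+1)\tau]$. Let $p_j$ be the probability that $d(i)$ lies in this interval, and $\sigma_j^2$ its conditional variance there. Then $\sum_j2p_j^2\sigma_j^2\ge\tau^2/(800\ell)$ and $\sum_jp_j\le3$. Hence $p_j\sigma_j^2\ge\tau^2/(4800\ell)$ for some $j$. Take $d_0=j\tau$.

The left side of (B2) equals $\min_\gamma\int b(d-\gamma)^2d\mu$, so it is monotone in the measure. Every law allowed in Lemma 1 therefore satisfies (B2) with $2\beta$ in place of $\beta$.

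**Reduction to finitely many laws.** Add a fresh dither with density $\varphi_\rho$ to each output and subtract $g(\tilde x_k)$. Keep only this residual and $d(\tilde x_k)$. These data have the form considered in Lemma 4.

For an allowed law of $(d,U)$ before dithering, let $\nu_d$ be the subprobability law of $U$ on the event that the first coordinate equals $d$. Classify the allowed laws by the integers
$$\Big\lfloor n^5\int(t/\rho)^j\,d\nu_d\Big\rfloor,\qquad 0\le j<\ell,\quad d\in\mathcal D .$$
The number $T$ of classes satisfies $\log T\le C\ell^2/h$. By (A1), the dithered densities within a class differ by at most $2n^{-5}/\rho$.

In each class, add this constant to one dithered density on $\mathcal D\times[-(\ell+2)\rho,(\ell+2)\rho]$. The total mass is at most $1+1/n$. After normalization we obtain an admissible law $\mu$, because $(\ell+2)\rho\le\beta\tau/4$. The $n$-fold product of every dithered law in the class is at most $3\mu^n$.

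**The test.** Put $B=\ell^4/h$. For $\delta\ge\tau$ we have
$$K(\delta)\ge1/\varepsilon\ge\ell^{77}/h\ge2\beta^{-18}B .$$
Apply Lemma 4 to all $T^2$ pairs $(\mu,\mu')$. Choose $g$ if some $\mu$ wins against every $\mu'$, and $g'$ otherwise. Each error probability is at most $3Te^{-B}\le e^{-B/2}$. ■

## Appendix C. Lower bounds

**A general estimate.** Regard $[0,1]$ as a circle and divide it into $N$ equal arcs. On each arc place one full period of a triangular wave that vanishes at the ends and has amplitude $\tau=L/(8N)$. Multiply these periods by independent uniform signs $\sigma_1,\dots,\sigma_N$. The resulting function $m_\sigma$ is $L/2$-Lipschitz. Rotate the arcs so that $x'$ is at a peak. Below, $N\to\infty$ with $n$, so $x''$ lies in another arc.

Let $y=m_\sigma(x)+z+W_{s_0}$, with $z$ independent of the other variables. Given $\sigma$, the values $e_k=m_\sigma(x_k)$ are i.i.d., with a law that does not depend on $\sigma$. For $s\ge s_0$, Lemma 3 with $B=0$ gives
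$$I(\sigma;x,y)\le H_{s_0}(z+e)-H_{s_0}(z)\le H_s(z+e)-H_{s_0}(z)\le\tau^2J_s(z)+\frac12\int_{s_0}^sJ_t(z)\,dt. \tag{C1}$$

Suppose that the right side is at most $N/300$. The arcs are exchangeable and the signs are independent. Hence the data carry at most $(N/300)/\lfloor N/2\rfloor\le1/100$ nats about any pair of signs. By Pinsker's inequality, every guess of the sign at $x'$ is wrong with probability at least $0.42$, even if the sign at $x''$ is revealed. Thus every estimator of $m_\sigma(x')-m_\sigma(x'')$ has error at least $\tau$ with probability at least $0.42$.

**Proof of Theorem 2(i).** Put $\epsilon=\bar\varepsilon/2\ge1/(2n)$, $k=12\ell$, and $\delta_j=2^{-j}\epsilon$ for $0\le j<k$. By Remark 1, $K(\delta_j)<1/\epsilon$. Choose independent bounded $z^{(j)}\in\mathcal Z$ with $\delta_j^2J_{\delta_j^2}(z^{(j)})\le1/\epsilon$. Their average $z$ lies in $\mathcal Z$ by convexity.

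Adding an independent vector does not increase Fisher information. Hence $tJ_t(z)\le1/\epsilon$ at $t=(\delta_j/k)^2$. By the monotonicity of $J_t$,
$$tJ_t(z)\le4/\epsilon\qquad\text{for } s_0:=n^{-16}\le t\le s:=(\epsilon/k)^2. \tag{C2}$$
Take $N=\lceil C\ell/\epsilon\rceil$ with $C$ large. Then $\tau^2\le s$, and (C1) is at most $(4+32\ell)/\epsilon\le N/300$.

It remains to produce $W_{s_0}$ within the model with $u=0$. Divide $[0,1]$ into $n^4$ equal intervals. On each, add to $m_\sigma$ a trapezoid that vanishes at the ends and is flat on the central fraction $1-n^{-2}$. Give it height $n^{-8}w_i$, where the $w_i$ are independent standard Gaussian variables clipped to $[-n,n]$. This ripple is bounded by $n^{-7}$ and has slope at most $2/n$, so A2 holds.

With probability $1-O(1/n)$, the inputs fall on distinct flat parts and no clipping occurs. The joint law of the signs and the data is thus within $O(1/n)$ of the one analyzed above. The ripple changes the target by at most $2n^{-7}\le\tau/2$. The error is therefore at least $\tau/2\ge c\bar\varepsilon/\log n$ with average probability at least $1/3$. The same then holds for some fixed $m$ and $z$. ■

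**Lower bound in Corollary 1.** For Gaussian noise, $tJ_t(z)=\sum_jt/(\gamma_j+t)$ is nondecreasing in $t$. By (7), it satisfies (C2) with $\epsilon=\min(\varepsilon_\Sigma,1)/2$. The rest of the proof is unchanged. ■

**Proof of Theorem 2(ii).** Put $s=s_0=(\varepsilon/\ell)^2$, and let $u$ be $W_s$ with each coordinate clipped to $[-\varepsilon,\varepsilon]$. Clipping occurs with probability at most $2ne^{-\ell^2/2}$. By Remark 1, there is a bounded random $z\in\mathcal Z$ with $sJ_s(z)\le2/\bar\varepsilon$.

Then (C1) is at most $2\tau^2/(s\bar\varepsilon)$. This is at most $N/300$ for $N=\lceil C(s\bar\varepsilon)^{-1/3}\rceil$, and $N\ge\ell^{2/3}$. Since $\tau\ge c(\varepsilon^2\bar\varepsilon)^{1/3}/\log n$, the general estimate gives the claim. ■
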